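# Which Regularizers Stabilize a Bandit? A Sharp Criterion and a Universal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald intervals remain valid on bandit data when the pull counts are stable, that is, close in ratio to deterministic numbers. Halder et al. (2026) obtain stability by steering the counts to the minimizer of the mean loss plus a log-barrier. We ask for which regularizers such a minimizer can be reached by any algorithm at all. First, we give one algorithm for all strictly convex regularizers, with no smoothness or separability assumption. For a fixed number of arms and failure probability at most $1/\log T$, its accuracy is optimal within a factor of two, up to rounding, and is given by a modulus of continuity of the minimizer. Second, convexity is essential: some three-armed allocations have a polynomially small modulus and defeat every algorithm. Third, our guarantee requires the minimizer to vary slowly on a ball about $\sqrt K$ times larger than the confidence region, and this factor is optimal at high confidence. Finally, we classify the power penalties with second derivative $x^{q-2}$, $q\le2$. Stability is compatible with regret $T^{1/2+o(1)}$ exactly when $0\le q\le 1/2$. The entropic penalty forces regret $T^{2/3}$ and the Euclidean penalty forces $T^{4/5}$.

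## 1 Introduction

Bandit algorithms assign treatments, recommendations and advertisements while learning which of them work, and they are usually judged by regret. The data they collect are often reused for confidence intervals, which adaptive sampling can invalidate. The stability condition of Lai and Wei (1982) restores classical inference: it is enough that each pull count be asymptotically equivalent to a diverging deterministic sequence.

Halder et al. (2026) achieve stability by design. They add a log-barrier to the linear loss and show that mirror descent drives the sampling proportions to the regularized minimizer. They observe that their argument does not extend to entropic or Euclidean penalties, and they ask how little regularization is needed for adaptivity, stability and robustness. Their construction suggests a question about the minimizer itself:

> *Given a regularizer, is there any algorithm whose pull counts converge in ratio to the regularized minimizer?*

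One obstacle is statistical, since the minimizer must be estimable from the samples that it prescribes. A second obstacle is that pulls cannot be undone. An arm may be due $\sqrt T$ pulls or $T/2$ pulls, and finding out which may require pulling other arms beyond what they are due.

In this paper we show that the second obstacle is real for general allocations, and that convexity of the regularizer removes it.

### 1.1 Related work

Stability is usually proved one algorithm at a time, for instance for UCB (Khamaru and Zhang, 2024; Han et al., 2024) and for log-barrier mirror descent (Halder et al., 2026). The limiting allocations in these works minimize objectives with particular separable regularizers. L. Wang et al. (2026) study the bias of general index algorithms, with stability as a condition to be verified for each index. Their effective exploration rate is an infinitesimal, one-arm analogue of the reciprocal of our modulus. Chen and Lu (2026) and K. Wang et al. (2026) determine the trade-off between regret and the standard deviation of the counts, and Ma et al. (2026) that between regret and interval length. In those problems the algorithm is free to choose its allocation.

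Tracking a prescribed allocation is classical when the allocation is smooth and does not depend on the horizon. Hu et al. (2006) prove a Cramér–Rao bound for the proportions, Hu et al. (2009) attain it, and Garivier and Kaufmann (2016) track an allocation using forced exploration. There every arm is due a constant fraction of the pulls, so a uniform pilot sample is harmless. Berthet and Perchet (2017) and Fontaine et al. (2019) minimize convex functions of the proportions, with guarantees on the objective value. To our knowledge, no earlier result decides which regularized allocations can be attained in ratio when their coordinates vanish with the horizon.

We borrow several ideas. Optimistic tracking appears in Degenne et al. (2019), completing a pilot sample to an estimated size goes back to Stein (1945), and moduli of continuity as minimax rates are due to Donoho and Liu (1991). Our three-armed example is modelled on Berry's (1978) example of a function of three arguments that has no sequential evaluation order. The iterated logarithm in Theorem 3 is of the kind found by Farrell (1964).

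### 1.2 Contributions

Section 2 sets up the problem and gives a necessary condition for stability. Section 3 shows that the condition is not sufficient in general and presents our algorithm. The main results are as follows.

- **A criterion for all convex regularizers.** Theorem 1 bounds the error of Algorithm 1 at each instance by a local modulus of continuity. Corollary 1 shows that the resulting criterion is necessary and sufficient at high confidence.
- **The cost of irrevocable pulls.** Without convexity the criterion fails already for three arms (Proposition 1). With convexity, irrevocability enlarges the relevant neighborhood by a factor of order $\sqrt K$, which Theorem 2 shows to be optimal.
- **Classification of power penalties.** Theorem 3 finds the stability threshold for a family containing the log-barrier and the Tsallis, entropic and Euclidean penalties. Corollary 2 gives the least regret for each.

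### 1.3 Notations

We write $\Delta_\varepsilon=\{p\in\mathbb R^K:\sum_ap_a=1,\ p_a\ge\varepsilon\}$ with $\varepsilon>0$, and $e_a$ for the coordinate vectors. For nonnegative weights $m$, let $\|v\|_m^2=\sum_am_av_a^2$. Inequalities, absolute values and positive parts of vectors are coordinatewise. Probability vectors are compared in the ratio metric
$$d(p,p')=\max_a|\log(p_a/p'_a)|.$$
The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. Recall that $z_\delta^2\sim2\log(1/\delta)$ as $\delta\to0$.

## 2 Background and problem formulation

### 2.1 The bandit problem and regularized targets

There are $K\ge2$ arms and a known horizon $T$. The losses of arm $a$ are i.i.d. and $1$-sub-Gaussian with mean $\mu_a$, independently across arms. This covers losses in $[0,1]$. Our lower bounds use $\mathcal N(\mu_a,1)$ losses and allow randomized algorithms. Let $\widehat\mu_a(s)$ be the average of the first $s$ losses of arm $a$, let $n_{T,a}$ be its final pull count, and put $\widehat p_T=n_T/T$.

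A *target* is a map $p^\star:\mathbb R^K\to\Delta_\varepsilon$, and we write $n^\star(\mu)=Tp^\star(\mu)$. The target is *regularized* if
$$p^\star(\mu)=\arg\min_{p\in\mathcal C}\{\langle\mu,p\rangle+R(p)\},\tag{1}$$
where $\mathcal C\subseteq\Delta_\varepsilon$ is nonempty, compact and convex, and $R$ is continuous and strictly convex on $\mathcal C$. All of these may depend on $T$. The regularizer may couple the arms, and $\mathcal C$ may encode constraints such as group quotas.

An algorithm is *$(\tau,\delta)$-stable at $\mu$* if, for every instance with mean vector $\mu$,
$$\mathbb P_\mu\big(d(\widehat p_T,p^\star(\mu))>\tau\big)\le\delta .$$
A sequence of targets is *attainable on $\Theta$* if some sequence of algorithms is $(\tau_T,\delta_T)$-stable at every $\mu\in\Theta$, with $\tau_T,\delta_T\to0$. When $T\varepsilon\to\infty$, this is the Lai–Wei condition, required uniformly over $\Theta$. The ratio condition of Halder et al. (2026) on averaged sampling probabilities implies the Lai–Wei condition, and the two coincide for deterministic algorithms such as ours.

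We write $\mathcal R_\mu$ for the expected regret and
$$\mathcal R^\star_\mu=\sum_a\big(\mu_a-\min_b\mu_b\big)\,n_a^\star(\mu)$$
for the regret of the target.

### 2.2 A necessary condition for stability

The target prescribes its own sample sizes, and these limit how well $\mu$ can be known. Accordingly, define
$$\omega_\mu(r)=\sup\big\{d(p^\star(\nu),p^\star(\mu)):\|\nu-\mu\|_{n^\star(\mu)}\le r\big\},\qquad \omega(r)=\sup_{\mu\in\mathbb R^K}\omega_\mu(r).$$
This is the relative change in the target when the means move by $r$ standard errors.

**Lemma 1.** *Let $\delta\in(0,1/2)$. If an algorithm is $(\tau,\delta)$-stable at $\mu$ and at $\nu$, and $\|\nu-\mu\|_{n^\star(\mu)}<2e^{-\tau/2}z_\delta$, then $d(p^\star(\mu),p^\star(\nu))\le2\tau$.*

The proof is a two-point argument, given in Appendix A.

## 3 An optimistic tracking algorithm

### 3.1 Instability of slowly varying targets

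For general targets, the converse of Lemma 1 fails by a polynomial margin.

**Proposition 1.** *For $K=3$ and each $T\ge16$ there is a target, with $\varepsilon=1/(3\sqrt T)$, such that*
$$\omega(r)\le\sqrt3\,r\,T^{-1/4}\log T\qquad\text{for all }r>0,$$
*but no algorithm is $(\log2,\,0.03)$-stable at every $\mu\in[0,1]^3$.*

The construction, in Appendix A, has three nearby instances. In instance $a$, arm $a$ is due few pulls. Each instance would be easy to recognize from its own allocation. However, an algorithm must pull some arm many times before it can tell which instance it faces.

### 3.2 The role of convexity

Adding the optimality inequalities for $p^\star(x)$ and $p^\star(y)$ in (1) shows that a regularized target is monotone:
$$\langle p^\star(x)-p^\star(y),\,x-y\rangle\le0 .\tag{2}$$
We use this to find, at every step, an arm that is safe to pull.

Fix $\gamma\in(0,1/4]$ and $\delta\in(0,1/2)$, and let $T_0=e^{-3\gamma}T$. Let $s$ be the current vector of counts and $\widehat\mu$ the current vector of sample means. The *deficit* under a hypothetical mean vector $x$ is
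$$D(x)=T_0\,p^\star(x)-s .$$
Inequality (2) pairs deficits with errors in the means. We therefore evaluate the deficits at an optimistic point $\nu$ and weight each by the uncertainty of its arm. We give two ways to do this.

**Box rule.** Fix any $x_0\in[\varepsilon,1]$, put $u=Tx_0/3$, and for $t>0$ let
$$w(t)=\sqrt{\frac4t\,\log\frac{5K\,(2+|\log_2(t/u)|)^2}{\delta}} .$$
Set $\nu_a=\widehat\mu_a-w(s_a)$. The score of arm $a$ is $w(s_a)D_a(\nu)$.

**Ellipsoid rule.** Let $\rho^2=8\big[\log(1/\delta)+K\log(3\log_2(2T))\big]$ and
$$H(x)=\max_{p\in\mathcal C}\{\langle s-T_0p,\,x\rangle-T_0R(p)\}.$$
Set $\nu=\widehat\mu-\beta$, where $\beta$ maximizes $H(\widehat\mu-\beta)$ subject to $\beta\ge0$ and $\|\beta\|_s\le2\rho$. The score of arm $a$ is $D_a(\nu)/\sqrt{s_a}$.

The box rule solves (1) once per round. The ellipsoid rule maximizes a convex function, and we make no claim about its computational cost. Its purpose is the sharp dependence on $K$.

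> **Algorithm 1 (Optimistic deficit tracking).**
>
> *Initialize.* Pull each arm once.
>
> *Phase I.* While rounds remain, compute $\nu$. If $D(\nu)\le0$, go to Phase II. Otherwise pull an arm with the largest score.
>
> *Phase II.* Using the sample means $\widehat\mu$ from the end of Phase I, choose an integer vector $n$ with $\sum_an_a=T$ and $|n_a-Tp_a^\star(\widehat\mu)|<1$ for all $a$. If $n\ge s$, pull each arm $a$ a further $n_a-s_a$ times. Otherwise finish arbitrarily.

## 4 Theoretical guarantees

Our bounds involve three radii:
$$r_{\rm box}=14K\sqrt{\log\frac{5K(2+\log_2(1/\varepsilon))^2}{\delta}},\qquad r_{\rm ell}=9\sqrt K\,\rho,\qquad r_1=\sqrt{2e^{5\gamma}\Big(\log\frac1\delta+K\log\frac3\gamma\Big)} .$$
Let $r_0$ be $r_{\rm box}$ or $r_{\rm ell}$, according to the rule used.

### 4.1 A sharp stability criterion

**Theorem 1.** *Let $p^\star$ be any regularized target, and suppose $\gamma T\varepsilon\ge2$. At every $\mu$ with $\omega_\mu(r_0)\le\gamma$, Algorithm 1 satisfies the following, with $\tau=\omega_\mu(r_1)+2/(T\varepsilon)$.*

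*(i) It is $(\tau,2\delta)$-stable at $\mu$.*

*(ii) With $\Psi=e^\tau-1+2\delta/\varepsilon$,*
$$\max_a\mathbb E_\mu\Big|\frac{\widehat p_{T,a}}{p_a^\star(\mu)}-1\Big|\le\Psi\qquad\text{and}\qquad|\mathcal R_\mu-\mathcal R^\star_\mu|\le\Psi\,\mathcal R^\star_\mu .$$

*For the box rule, the hypothesis $\omega_\mu(r_0)\le\gamma$ may be weakened to $d(p^\star(x),p^\star(\mu))\le\gamma$ for all $x$ in*
$$N_\mu=\Big\{x:\ \sum_a\frac{|x_a-\mu_a|}{w(n_a^\star(\mu)/3)}\le4K\Big\}.$$

Three features deserve comment. First, the hypothesis is local. The algorithm starts from estimates far from $\mu$, where nothing beyond convexity is assumed. Second, the larger radius $r_0$ appears only in the hypothesis, where a constant bound suffices. The accuracy depends on $r_1$, which has the size of a fixed-design confidence radius. Third, the proof for the box rule uses only (2), so it covers every monotone target.

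Combining the theorem with Lemma 1 gives the criterion.

**Corollary 1.** *Fix $K$. Consider regularized targets with $T\varepsilon\to\infty$, and let $\delta=\delta_T\to0$ satisfy $\delta\log(1/\varepsilon)\le1$. Let $\tau^\star$ be the infimum of those $\tau$ for which some algorithm is $(\tau,\delta)$-stable at every $\mu\in\mathbb R^K$. Then*
$$\tau^\star\to0\quad\Longleftrightarrow\quad\omega(z_\delta)\to0 .$$
*In that case*
$$\tfrac12\,\omega\big((2-o(1))z_\delta\big)\ \le\ \tau^\star\ \le\ \omega\big((1+o(1))z_\delta\big)+\frac2{T\varepsilon},$$
*and the box rule attains the upper bound.*

In particular, Algorithm 1 eventually has tolerance at most $2\tau^\star+2/(T\varepsilon)$, where the last term comes from rounding to integers. If $\omega$ is asymptotically linear on the scale $z_\delta$, the two modulus terms also agree in their leading constant.

### 4.2 Dependence on the number of arms

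When $\log(1/\delta)\ge K\log(3\log_2(2T))$, the confidence radius $\rho$ has order $\sqrt{\log(1/\delta)}$, while $r_{\rm ell}\le36\sqrt{K\log(1/\delta)}$. No algorithm can remove the extra factor $\sqrt K$ from the hypothesis of Theorem 1.

**Theorem 2.** *Let $K\ge32$ be a power of two, let $\varepsilon\le1/(2K^2)$, and suppose $z_\delta>2z_{1/K}$. There are a regularized target and mean vectors $\mu^{(1)},\dots,\mu^{(K)}$ such that*
$$\omega_{\mu^{(a)}}\big(\sqrt K\,z_\delta/96\big)=0\qquad\text{for every }a,$$
*but no algorithm is $(\log2,\delta)$-stable at all of them.*

## 5 Stability with power regularizers

For $q\le2$, take $\mathcal C=\Delta_\varepsilon$ and
$$R(p)=\lambda\sum_a\psi(p_a),\qquad\psi''(x)=x^{q-2},\qquad\lambda>0.$$
The case $q=0$ is the target of Halder et al. (2026), and $0\le q\le1$ is the Tsallis family that they use for mirror maps. Define
$$\Lambda=\lambda\sqrt T\;\varepsilon^{(q-1/2)_+}.$$

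**Theorem 3.** *Fix $K$ and $q\le2$. Suppose $\lambda\log T\to0$, $\varepsilon\to0$ and $T\varepsilon\to\infty$.*

*(i) If $q\ne1/2$, the targets are attainable on $[0,1]^K$ if and only if $\Lambda\to\infty$.*

*(ii) Let $q=1/2$. The targets are attainable on $[0,1]^K$ if $\Lambda\ge C_K\sqrt{\log\log(1/\varepsilon)}$ for all large $T$, where $C_K$ depends only on $K$. They are not attainable if $\Lambda\le\frac13\sqrt{\log\log(1/\varepsilon)}$ infinitely often.*

Let $\mathcal R^\star=\sup_{\mu\in[0,1]^K}\mathcal R_\mu^\star$. Any algorithm that attains the targets has worst-case regret at least $(1-o(1))\mathcal R^\star$. Define
$$\kappa(q)=\begin{cases}1-\dfrac1{2(1-q)},&q\le0,\\[6pt] \dfrac12,&0\le q\le\frac12,\\[6pt] \dfrac{2q}{2q+1},&\frac12\le q\le2.\end{cases}$$

**Corollary 2.** *Assume the conditions of Theorem 3. If $q\ne1/2$, attainability implies $\mathcal R^\star/T^{\kappa(q)}\to\infty$, and for every $h_T\to\infty$ some attainable choice of $(\lambda,\varepsilon)$ has $\mathcal R^\star=O(h_TT^{\kappa(q)})$. If $q=1/2$, the least attainable order of $\mathcal R^\star$ is $\sqrt{T\log\log T}$. For every $q\le 2$, some choice makes Algorithm 1 stable in $L^1$ with expected regret $O(T^{\kappa(q)}\log T)$.*

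| $q$ | Penalty | Regret threshold |
|---|---|---|
| $-1$ | $\sum_a1/p_a$ | $T^{3/4}$ |
| $0$ | $-\sum_a\log p_a$ | $T^{1/2}$ |
| $1/2$ | $-\sum_a\sqrt{p_a}$ | $(T\log\log T)^{1/2}$ |
| $1$ | $\sum_ap_a\log p_a$ | $T^{2/3}$ |
| $2$ | $\sum_ap_a^2$ | $T^{4/5}$ |

The difficulty that Halder et al. (2026) note for entropic and Euclidean penalties is therefore shared by every algorithm. The log-barrier sits at one end of the interval of power penalties that allow near-minimax regret.

## 6 Proof of Theorem 1

Fix $\mu$, and write $n^\star=n^\star(\mu)$ and $w_a=w(n_a^\star/3)$. Define a set $\mathcal B$ and an event $\mathcal E$ as follows.

- For the box rule, $\mathcal B=N_\mu$, and $\mathcal E$ is the event that $|\widehat\mu_a(t)-\mu_a|\le w(t)$ for all $a$ and $t$.
- For the ellipsoid rule, $\mathcal B=\{x:\|x-\mu\|_{n^\star}\le r_{\rm ell}\}$, and $\mathcal E$ is the event that $\sum_as_a(\widehat\mu_a(s_a)-\mu_a)^2<\rho^2$ for all $s\in\{1,\dots,T\}^K$.

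By Lemma 5 in Appendix B, $w$ is decreasing and $\mathbb P(\mathcal E)\ge1-\delta$.

Since $p_a^\star(\mu)/x_0\in[\varepsilon,1/\varepsilon]$, every $x\in N_\mu$ satisfies
$$\|x-\mu\|_{n^\star}\le4K\max_a\sqrt{n_a^\star}\,w_a\le r_{\rm box}.$$
So under either form of the hypothesis, $d(p^\star(x),p^\star(\mu))\le\gamma$ on $\mathcal B$. Hence
$$\tfrac13n^\star<e^{-4\gamma}n^\star\le T_0\,p^\star(x)\le e^{-2\gamma}n^\star\qquad\text{for all }x\in\mathcal B.\tag{3}$$
The main step is the following deterministic statement.

**Lemma 2.** *On $\mathcal E$, under either rule:*

*(a) whenever Phase I selects arm $a$, its current count satisfies $s_a\le e^{-2\gamma}n_a^\star$;*

*(b) whenever $D(\nu)\le0$ in Phase I, we have $s\ge e^{-4\gamma}n^\star$.*

We first deduce the theorem. Work on $\mathcal E$. Since $\gamma n_a^\star\ge2$, we have $(e^{-\gamma}-e^{-2\gamma})n_a^\star\ge\gamma e^{-1/2}n_a^\star>1$. By (a), the counts throughout Phase I satisfy
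$$s_a\le e^{-2\gamma}n_a^\star+1\le e^{-\gamma}n_a^\star .$$
Their sum stays below $T$, so Phase I ends with $D(\nu)\le0$, and (b) applies.

At that time $s>n^\star/3$, which on $\mathcal E$ gives $\widehat\mu\in\mathcal B$. Therefore $Tp^\star(\widehat\mu)\ge e^{-\gamma}n^\star\ge s$. As $s$ is an integer vector, $n\ge s$, and the final counts equal $n$. Since $T\varepsilon\ge8$,
$$d(\widehat p_T,p^\star(\widehat\mu))\le\frac1{T\varepsilon-1}\le\frac2{T\varepsilon}.$$

In the notation of Lemma 5, part (b) above gives
$$\|\widehat\mu-\mu\|_{n^\star}^2\le e^{4\gamma}\sum_a\xi_a(e^{-4\gamma}n_a^\star)^2 .$$
Apply Lemma 5(a) with $t=1/(1+\gamma)$, for which $(1+t)/(1-t)\le3/\gamma$. The right side is then at most $r_1^2$, outside an event of probability $\delta$. So $d(p^\star(\widehat\mu),p^\star(\mu))\le\omega_\mu(r_1)$, and (i) follows by the triangle inequality.

For (ii), the quantity $|\widehat p_{T,a}/p_a^\star(\mu)-1|$ is at most $e^\tau-1$ with probability at least $1-2\delta$, and is always at most $1/\varepsilon$. This gives the $L^1$ bound. Multiplying by $(\mu_a-\min_b\mu_b)n_a^\star$ and summing over $a$ gives the regret bound. ∎

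### Proof of Lemma 2: the box rule

The point $\nu$ may lie far outside $\mathcal B$. We compare it with a hybrid point that lies inside. Let $U=\{b:s_b<n_b^\star/3\}$, and define
$$\mu'_b=\mu_b\quad(b\in U),\qquad\mu'_b=\nu_b\quad(b\notin U).$$
On $\mathcal E$ we have $0\le\mu_b-\nu_b\le2w(s_b)$ for all $b$. Also $w(s_b)\le w_b$ for $b\notin U$. Hence $\sum_b|\mu_b'-\mu_b|/w_b\le2K$, and $\mu'\in\mathcal B$.

*(a)* Suppose that $a$ is selected and $s_a>e^{-2\gamma}n_a^\star$. Its score $M=w(s_a)D_a(\nu)$ is positive and maximal. Since $a\notin U$, the point
$$\mu''=\mu'-2Kw(s_a)\,e_a$$
also lies in $\mathcal B$. By (3), $D_a(\mu'')<0$, and $D_b(\mu'')>0$ for $b\in U$. The vector $\nu-\mu''$ vanishes outside $U\cup\{a\}$, so (2) gives
$$\begin{aligned}0&\ge\langle D(\nu)-D(\mu''),\,\nu-\mu''\rangle\\&=2Kw(s_a)\big(D_a(\nu)-D_a(\mu'')\big)-\sum_{b\in U}\big(D_b(\nu)-D_b(\mu'')\big)(\mu_b-\nu_b)\\&\ge2KM-\sum_{b\in U}2w(s_b)D_b(\nu)_+\\&\ge2KM-2(K-1)M>0 .\end{aligned}$$
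This is a contradiction.

*(b)* Suppose $D(\nu)\le0$. Applying (2) to $\nu$ and $\mu'$ gives
$$\sum_{b\in U}\big(D_b(\mu')-D_b(\nu)\big)(\mu_b-\nu_b)\le0 .$$
In each term the first factor is positive by (3), and the second is nonnegative. Thus $\nu_b=\mu_b$ for all $b\in U$, so $\nu=\mu'\in\mathcal B$. By (3), $s\ge T_0p^\star(\nu)\ge e^{-4\gamma}n^\star$. ∎

### Proof of Lemma 2: the ellipsoid rule

The maximum defining $H(x)$ is attained at $p^\star(x)$. Using this point as a candidate for $H(y)$ gives
$$H(y)\ge H(x)+\langle D(x),\,x-y\rangle\qquad\text{for all }x,y.\tag{4}$$
Now let $U=\{b:s_b<n_b^\star/6\}$. Let $g$ equal $\widehat\mu-\mu$ on $U$ and zero elsewhere, and put $\mu'=\widehat\mu-g$. On $\mathcal E$ we have $\|g\|_s<\rho$ and $\|\mu'-\mu\|_{n^\star}\le\sqrt6\rho$. So $\mu'\in\mathcal B$, and (3) gives $D_b(\mu')>s_b$ for $b\in U$.

For every feasible $\beta'$, the definition of $\nu$ and (4) yield
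$$H(\nu)\ge H(\widehat\mu-\beta')\ge H(\mu')+\langle D(\mu'),\,\beta'-g\rangle .$$
Take $\beta'=2g_+$, so that $\beta'-g=|g|$. Then
$$H(\nu)\ge H(\mu')+\langle s,|g|\rangle .\tag{5}$$
If $U\ne\emptyset$, the inequality is strict, because a small positive multiple of $e_b$ with $b\in U$ can be added to $\beta'$. Finally, since $D(\nu)\ge-s$ and $\beta\ge0$,
$$D_b(\nu)(\beta_b-g_b)\le s_b|g_b|\qquad\text{whenever }D_b(\nu)\le0.\tag{6}$$

*(a)* Suppose that $a$ is selected and $s_a>e^{-2\gamma}n_a^\star$. Put
$$M=D_a(\nu)/\sqrt{s_a}>0,\qquad\theta=4\rho\sqrt{K/s_a},\qquad\mu''=\mu'-\theta e_a .$$
Since $s_a>n_a^\star/3$, we have $\|\mu''-\mu\|_{n^\star}\le(\sqrt6+4\sqrt{3K})\rho\le r_{\rm ell}$. So $D_a(\mu'')<0$ by (3). Two applications of (4) give
$$H(\mu')\ge H(\mu'')\ge H(\nu)+\langle D(\nu),g-\beta\rangle+\theta D_a(\nu).$$
Combine this with (5) and (6), and use $D_b(\nu)\le M\sqrt{s_b}$ and the Cauchy–Schwarz inequality:
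$$4\rho\sqrt K\,M=\theta D_a(\nu)\le\sum_{b:\,D_b(\nu)>0}D_b(\nu)\,|\beta_b-g_b|\le M\sqrt K\,\|\beta-g\|_s\le3\rho\sqrt K\,M .$$
This is a contradiction.

*(b)* If $D(\nu)\le0$, then (4) and (6) give
$$H(\mu')\ge H(\nu)+\langle D(\nu),g-\beta\rangle\ge H(\nu)-\langle s,|g|\rangle .$$
So (5) is not strict, and $U$ is empty. Hence $\|\nu-\mu\|_{n^\star}\le\sqrt6\,\|\nu-\mu\|_s\le3\sqrt6\rho\le r_{\rm ell}$. By (3), $s\ge T_0p^\star(\nu)\ge e^{-4\gamma}n^\star$. ∎

### Proof of Corollary 1

Lemma 1 gives $\omega(r)\le2\tau^\star$ for every $r<2e^{-\tau^\star/2}z_\delta$. If $\tau^\star\to0$, this proves both $\omega(z_\delta)\to0$ and the stated lower bound.

For the converse, we claim that $\omega(r)\le1$ implies $\omega(3r/2)\le2\omega(r)$. Let $\|\nu-\mu\|_{n^\star(\mu)}\le3r/2$ and $x=(\mu+2\nu)/3$. Then $\|x-\mu\|_{n^\star(\mu)}\le r$, so $n^\star(x)\le e\,n^\star(\mu)$. Hence $\|\nu-x\|_{n^\star(x)}\le\sqrt e\,r/2\le r$, and the triangle inequality proves the claim.

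Thus $\omega(z_\delta)\to0$ implies $\omega(Cz_\delta)\to0$ for every constant $C$. Run the box rule with $\delta/2$ in place of $\delta$. The condition $\delta\log(1/\varepsilon)\le1$ gives $r_{\rm box}=O(z_\delta)$, so
$$\gamma=\max\{\omega(r_{\rm box}),\ 2/(T\varepsilon),\ 1/z_\delta\}\to0 .$$
With this $\gamma$, Theorem 1 applies at every $\mu$ for large $T$, and $r_1=(1+o(1))z_\delta$. ∎

## 7 Proof of Theorem 2

We use the following lemma, proved in Appendix A.

**Lemma 3.** *Let $m\ge0$ satisfy $\sum_am_a<T$. Suppose the mean vectors $\mu^\circ,\mu^{(1)},\dots,\mu^{(K)}$ satisfy $\|\mu^{(a)}-\mu^\circ\|_m\le t$ for all $a$. Under Gaussian losses, for every algorithm there is an arm $a$ with*
$$\mathbb P_{\mu^{(a)}}(n_{T,a}>m_a)\ge\Phi(-z_{1/K}-t).$$

Take the $K-1$ nonconstant rows of a Sylvester–Hadamard matrix, together with the negative of one of them. This gives vectors $\sigma^{(1)},\dots,\sigma^{(K)}\in\{\pm1\}^K$ with zero sums and pairwise nonpositive inner products.

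Obtain $v^{(a)}$ from the probability vector $(\mathbf 1+\sigma^{(a)}/2)/K$ by lowering coordinate $a$ to $\varepsilon$ and adding the removed mass to one other coordinate. This changes the vector by at most $3/K$ in $\ell_1$. All coordinates of $v^{(a)}$ other than the $a$-th lie in $[1/(2K),3/K]$. For $b\ne a$,
$$\langle\sigma^{(a)},\,v^{(a)}-v^{(b)}\rangle\ge\frac12-\frac6K\ge\frac14 .$$
Let $\mathcal C$ be the convex hull of the $v^{(a)}$, and set
$$t=\frac{z_\delta}2,\qquad h=\frac t{\sqrt{2KT\varepsilon}},\qquad R(p)=\frac h{16}\|p\|_2^2,\qquad\mu^{(a)}=\tfrac12\mathbf 1-h\sigma^{(a)} .$$

Suppose $\|y\|_{Tv^{(a)}}\le t\sqrt K/48$. By Cauchy–Schwarz and $2K^2\le1/\varepsilon$,
$$|\langle y,\,v^{(b)}-v^{(a)}\rangle|\le\frac{t\sqrt K}{48}\cdot\frac3K\sqrt{\frac{1/\varepsilon+2K^2}T}\le\frac h8 .$$
Therefore, for every $b\ne a$,
$$\big\langle\mu^{(a)}+y+\nabla R(v^{(a)}),\ v^{(b)}-v^{(a)}\big\rangle\ge\frac h4-\frac h8-\frac h8=0 .$$
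This is the optimality condition on $\mathcal C$, so $p^\star(\mu^{(a)}+y)=v^{(a)}$. The claim about the modulus follows.

Now apply Lemma 3 with $m_a=2T\varepsilon=2n_a^\star(\mu^{(a)})$ and $\mu^\circ=\frac12\mathbf 1$. Here $\sum_am_a\le T/K$ and $\|\mu^{(a)}-\mu^\circ\|_m=t$. Under some $\mu^{(a)}$, arm $a$ exceeds twice its target with probability at least $\Phi(-z_{1/K}-z_\delta/2)>\delta$. ∎

## 8 Proof of Theorem 3

In this section constants may depend on $K$ and $q$. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $W:[\varepsilon,1]\to(0,\infty)$ be nonincreasing. Put $\zeta=\lambda^{-1}\sup_xx^{1-q}W(x)$ and $C=2^{4-q}K$. If $C\zeta\le1$ and $|\nu_a-\mu_a|\le W(p_a^\star(\mu))$ for all $a$, then $d(p^\star(\nu),p^\star(\mu))\le C\zeta$.*

The choice $W(x)=r/\sqrt{Tx}$ has $\zeta=r/\Lambda$, and gives
$$\omega(r)\le Cr/\Lambda\qquad\text{whenever }Cr\le\Lambda.\tag{7}$$

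### Sufficiency

In both cases $\Lambda\to\infty$. Use the box rule with $\gamma=1/4$ and $\delta=1/\Lambda$. Take $x_0=1$ if $q\le1/2$, and $x_0=\varepsilon$ otherwise. Points of $N_\mu$ satisfy the coordinate bounds of Lemma 4 with $W(x)=4Kw(Tx/3)$, for which
$$\zeta=\frac{8\sqrt3K}{\lambda\sqrt T}\ \sup_{\varepsilon\le x\le1}\ x^{1/2-q}\sqrt{\log\frac{5K(2+|\log_2(x/x_0)|)^2}\delta}.$$
If $q\ne1/2$, the factor $x^{1/2-q}$ is largest at $x_0$ and decays geometrically in $|\log_2(x/x_0)|$. So $\zeta=O(\sqrt{\log\Lambda}/\Lambda)$. If $q=1/2$, then $\zeta=O\big(\sqrt{\log\Lambda+\log\log(1/\varepsilon)}/\Lambda\big)$.

In either case $C\zeta\le1/4$ for large $T$, provided $C_K$ is large enough. Theorem 1 then applies at every $\mu$. By (7), the tolerance is $O(\sqrt{\log\Lambda}/\Lambda)+2/(T\varepsilon)$, which tends to zero.

### Necessity

For $x\in[\varepsilon,1/K]$, define
$$p^x=\Big(x,\tfrac{1-x}{K-1},\dots,\tfrac{1-x}{K-1}\Big),\qquad G(x)=\lambda\int_x^{(1-x)/(K-1)}y^{q-2}\,dy,\qquad\mu^x=G(x)\,e_1 .$$
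All coordinates of $\mu^x+\nabla R(p^x)$ are equal, so $p^\star(\mu^x)=p^x$.

*(i)* Suppose $\Lambda$ is bounded along a subsequence, and work along it. Take $x=1/(2K)$ if $q<1/2$, and $x=\varepsilon$ if $q>1/2$. The difference $G(x)-G(2x)$ is an integral over two subintervals of $[x,1]$, each of length at most $x$. So it lies in $[0,2\lambda x^{q-1}]$, and
$$\|\mu^{2x}-\mu^x\|_{n^\star(\mu^x)}\le2\lambda\sqrt T\,x^{q-1/2}=O(1),\qquad d(p^{x},p^{2x})\ge\log2 .$$
Both mean vectors eventually lie in $[0,1]^K$. Indeed, $G(x)=O(\lambda x^{q-1})=O(1/\sqrt{Tx})$ if $q<1$, and $G(x)\le\lambda\log T$ if $q\ge1$. Attainability would contradict Lemma 1, since $z_{\delta_T}\to\infty$ and $\tau_T\to0$.

*(ii)* Suppose the targets are attainable and $\Lambda\le\frac13\sqrt{\log\log(1/\varepsilon)}$ along a subsequence. Let $x_j=4^{-j}/K$ for $1\le j\le J$, where $J=\lfloor\log_4(1/(K\sqrt\varepsilon))\rfloor$. We have $G(x_j)\le2\Lambda/\sqrt{Tx_j}$, and eventually $Tx_j\ge T\sqrt\varepsilon\ge\sqrt T$. So all the $\mu^{x_j}$ eventually lie in $[0,1]^K$.

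The events $E_j=\{d(\widehat p_T,p^{x_j})\le1/2\}$ are disjoint, and eventually $\mathbb P_{\mu^{x_j}}(E_j)\ge1/2$ for all $j$. On $E_j$ the counts are at most $m=\sqrt e\,Tp^{x_j}$, and $\|\mu^{x_j}\|_m\le3\Lambda$. By Lemma 6 in Appendix B, $E_j$ has probability at least $\Phi(-3\Lambda)$ when all means are zero. Hence $J\,\Phi(-3\Lambda)\le1$, that is,
$$3\Lambda\ge z_{1/J}\sim\sqrt{2\log\log(1/\varepsilon)} .$$
This is a contradiction. ∎

### Proof of Corollary 2

Let $k=\max(-q,0)$. We first show that
$$\mathcal R^\star\asymp T\big(\varepsilon+\lambda^{1/(1+k)}\big).\tag{8}$$
Write $p=p^\star(\mu)$ with $\mu\in[0,1]^K$. An arm with $p_a=\varepsilon$ contributes at most $T\varepsilon$. If $p_a>\varepsilon$, moving mass from $a$ to a best arm is feasible, so optimality gives
$$\mu_a-\min_b\mu_b\le\lambda\int_{p_a}^1y^{q-2}\,dy\le\lambda p_a^{-1-k}.$$
Such an arm contributes at most $T\min(p_a,\lambda p_a^{-k})\le T\lambda^{1/(1+k)}$.

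For the lower bound, $\mu=e_1$ gives $\mathcal R^\star\ge T\varepsilon$. The instance $\mu^x$ has $\mathcal R^\star_{\mu^x}=TxG(x)$. If $q\ge0$, take $x=1/(2K)$, for which $G(x)\asymp\lambda$. If $q<0$, take $x=\lambda^{1/(1+k)}$, for which $G(x)\to1/(1+k)<1$. When this $x$ is below $\varepsilon$, the bound $T\varepsilon$ suffices. This proves (8).

By Theorem 3, attainability requires $\lambda\sqrt T\to\infty$ when $q<1/2$, and $\max(\lambda,\varepsilon)^{q+1/2}\sqrt T\to\infty$ when $q>1/2$. When $q=1/2$, it requires that either $\varepsilon\ge T^{-1/4}$ or $\lambda\sqrt T\ge c\sqrt{\log\log T}$. With (8), these give the lower bounds.

For the upper bounds we may assume $h_T\le\log T$, and we choose the parameters as follows.

- If $q<1/2$, take $\lambda=h_TT^{-1/2}$ and $\varepsilon=T^{-1/2}$.
- If $q=1/2$, make the same choice with $h_T=C_K\sqrt{\log\log T}$.
- If $q>1/2$, take $\lambda=\varepsilon=h_TT^{-1/(2q+1)}$.

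For the last claim, use these choices with $h_T=\log T$, so that $\Lambda\ge\log T$. Run the box rule with $\gamma=1/4$ and $\delta=T^{-2}$. Both $r_{\rm box}$ and $r_1$ are $O(\sqrt{\log T})$, so (7) and Theorem 1(ii) give $\Psi\to0$ uniformly in $\mu$. ∎

## 9 Discussion

A regularizer contributes to stability in two ways. It makes the target insensitive to noise, which a non-convex rule can also do. Its convexity further guarantees an order in which the samples can be collected without overshooting. The experimenter can therefore choose any strictly convex objective and decide, by computing one deterministic modulus, whether it can be implemented stably at high confidence.

Several questions remain. When the failure probability may vanish arbitrarily slowly, we do not have an exact criterion for general regularizers. Theorem 3(ii) shows that $\omega(1)\to0$ is then insufficient, so such a criterion must also account for the number of scales on which the target varies. Our lower bounds are for Gaussian losses, and the sharp dependence on $K$ is established only at high confidence. Finally, Algorithm 1 uses the horizon and has no guarantee under corruption. The robustness part of the question raised by Halder et al. (2026) is not addressed here.

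## Appendix A. Proofs of Key Lemmas

### A.1 Proof of Lemma 1

Take Gaussian losses, and suppose $d(p^\star(\mu),p^\star(\nu))>2\tau$. Then $E=\{d(\widehat p_T,p^\star(\mu))\le\tau\}$ satisfies $\mathbb P_\mu(E)\ge1-\delta$ and $\mathbb P_\nu(E)\le\delta$. On $E$ the counts are at most $e^\tau n^\star(\mu)$. Lemma 6 gives
$$\mathbb P_\nu(E)\ge\Phi\big(z_\delta-e^{\tau/2}\|\nu-\mu\|_{n^\star(\mu)}\big)>\Phi(-z_\delta)=\delta,$$
a contradiction. ∎

### A.2 Proof of Lemma 3

Since $\sum_am_a<T$, some count must eventually exceed its bound $m_a$. Let $E_a$ be the event that arm $a$ is the first to do so. These events partition the sample space, so $\mathbb P_{\mu^\circ}(E_a)\ge1/K$ for some $a$. The decision to make the offending pull uses at most $\lfloor m_b\rfloor$ losses from each arm $b$. Lemma 6 therefore gives $\mathbb P_{\mu^{(a)}}(E_a)\ge\Phi(-z_{1/K}-t)$. ∎

### A.3 Proof of Proposition 1

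Let $h=T^{-1/4}$. With indices modulo 3, define three lines
$$L_a=\{\mu:\ \mu_{a+1}=\tfrac12+h,\ \ \mu_{a+2}=\tfrac12-h\}.$$
They are pairwise at Euclidean distance at least $2h$. Put $f_a(\mu)=(1-\operatorname{dist}(\mu,L_a)/h)_+$, so that at most one $f_a(\mu)$ is positive. Define
$$p_a^\star(\mu)=T^{-f_a(\mu)/2}\Big/\sum_bT^{-f_b(\mu)/2}.$$
Every coordinate is at least $1/(3\sqrt T)$, and $p_b^\star(\mu)\ge1/3$ whenever $f_b(\mu)=0$.

Let $\|\nu-\mu\|_{n^\star(\mu)}\le r$ and $\eta=r\sqrt{3/T}$. We claim that $|f_b(\nu)-f_b(\mu)|\le\eta/h$ for every $b$. If all $f_b(\mu)$ vanish, then $\|\nu-\mu\|_2\le\eta$ and the claim is immediate.

Suppose instead that $f_a(\mu)>0$. The distance to $L_a$ depends only on the other two coordinates, each of which has weight at least $T/3$. So this distance changes by at most $\eta$, which proves the claim for $b=a$. For $b\ne a$,
$$\operatorname{dist}(\nu,L_b)\ge2h-\operatorname{dist}(\nu,L_a)\ge h-\eta .$$
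Thus $f_b(\nu)\le\eta/h$, while $f_b(\mu)=0$. This proves the claim.

The logarithms of the numerator and denominator of $p_a^\star$ therefore each change by at most $(\eta/2h)\log T$. This gives the bound on $\omega(r)$.

Finally, let $\mu^{(a)}\in[0,1]^3$ be the point of $L_a$ whose $a$-th coordinate is $1/2$. Then $n_a^\star(\mu^{(a)})\le\sqrt T/2$. Apply Lemma 3 with $m_a=\sqrt T$, $\mu^\circ=\frac12\mathbf 1$ and $t=\sqrt2$. Under some $\mu^{(a)}$, arm $a$ exceeds twice its target with probability at least $\Phi(-z_{1/3}-\sqrt2)>0.03$. ∎

### A.4 Proof of Lemma 4

Let $p=p^\star(\mu)$ and $p'=p^\star(\nu)$, and fix $a$ with $p_a'\ne p_a$. Some coordinate $b$ moves in the opposite direction, with $|p_b'-p_b|\ge|p_a'-p_a|/K$. Of these two coordinates, let $i$ be the one that increases and $j$ the one that decreases. Since $p_i'>\varepsilon$ and $p_j>\varepsilon$, optimality gives
$$\nu_i+\lambda\psi'(p_i')\le\nu_j+\lambda\psi'(p_j'),\qquad\mu_j+\lambda\psi'(p_j)\le\mu_i+\lambda\psi'(p_i).$$
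Let $c\in\{a,b\}$ have the smaller value of $p_c$. Adding the two inequalities,
$$\lambda\big[\psi'(p_i')-\psi'(p_i)\big]+\lambda\big[\psi'(p_j)-\psi'(p_j')\big]\le2W(p_c).$$
Both brackets are positive. With $y=p_c'/p_c$, it follows that $\big|\int_1^yx^{q-2}\,dx\big|\le2\zeta$. The integrand is at least $2^{q-2}$ on $(0,2]$, so $\min(1,|y-1|)\le2^{3-q}\zeta<1$. By the choice of $b$ and $c$,
$$|p_a'/p_a-1|\le K|y-1|\le C\zeta/2\le1/2 .$$
Hence $|\log(p_a'/p_a)|\le C\zeta$. ∎

## Appendix B. Auxiliary Lemmas

The following facts are standard. For $v>0$, let $\xi_a(v)=\sqrt v\,\sup_{s\ge v}|\widehat\mu_a(s)-\mu_a|$.

**Lemma 5.** *(a) For fixed $v_1,\dots,v_K>0$, $t\in(0,1)$ and $y>0$,*
$$\mathbb P\Big(\sum_a\xi_a(v_a)^2\ge y\Big)\le\Big(\frac{1+t}{1-t}\Big)^Ke^{-ty/2}.$$
*(b) The function $w$ is decreasing, and each event $\mathcal E$ of Section 6 has probability at least $1-\delta$.*

*Proof.* Let $S_s=s(\widehat\mu_a(s)-\mu_a)$ and $\theta=x/\sqrt v$ with $x>0$. If $S_s\ge\theta s$ for some $s\ge v$, then the supermartingale $\exp(\theta S_s-\theta^2s/2)$ reaches $e^{x^2/2}$. Ville's inequality, applied to both signs, gives
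$$\mathbb P(\xi_a(v)>x)\le2e^{-x^2/2}.\tag{9}$$
Integrating, $\mathbb E\,e^{t\xi_a(v)^2/2}\le(1+t)/(1-t)$. Independence across arms and Markov's inequality prove (a).

The logarithmic factor in $w(t)^2$ exceeds $4$, and as a function of $\log t$ it is Lipschitz with constant $1/\log2<4$. So $w$ is decreasing.

By (9) and $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<5/2$, with probability at least $1-\delta$,
$$\xi_a(2^ju)^2\le2\log\frac{5K(1+|j|)^2}\delta\qquad\text{for all }a\text{ and all }j\in\mathbb Z .$$
If $2^ju\le s<2^{j+1}u$, then $|j|\le1+|\log_2(s/u)|$, and so $|\widehat\mu_a(s)-\mu_a|\le\sqrt{2/s}\,\xi_a(2^ju)\le w(s)$. This handles the box event.

For the ellipsoid event, $2^j\le s<2^{j+1}$ implies $s(\widehat\mu_a(s)-\mu_a)^2\le2\xi_a(2^j)^2$. There are at most $(\log_2(2T))^K$ vectors of dyadic scales. By (a) with $t=1/2$ and $y=\rho^2/2$, the failure probability is at most $(3\log_2(2T))^Ke^{-\rho^2/8}=\delta$. ∎

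**Lemma 6.** *Let the losses be Gaussian with unit variance. Let $E$ be determined by the algorithm's random seed and the first $\lfloor m_a\rfloor$ losses of each arm $a$. Then*
$$\mathbb P_\nu(E)\ge\Phi\big(\Phi^{-1}(\mathbb P_\mu(E))-\|\nu-\mu\|_m\big).$$
*This applies to every event concerning $n_T$ that is contained in $\{n_T\le m\}$.*

*Proof.* The listed losses form a Gaussian vector with identity covariance, independent of the seed. Its means under $\mu$ and $\nu$ are at Euclidean distance at most $\|\nu-\mu\|_m$. By the Neyman–Pearson lemma, a half-space minimizes $\mathbb P_\nu$ among randomized tests with a given $\mathbb P_\mu$-probability, which gives the bound. For the last statement, run the algorithm on the listed losses. Either it finishes and $n_T$ is known, or it requests a further loss and the event fails. ∎
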